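# Online Multi-Kernel Regression with Rarely Refined Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based online multi-kernel learning attaches at most $M$ of $N$ kernels to each of $J$ selective nodes, evaluates the kernels of one node per time slot, and refines the graph as data arrive. This paper determines how many refinements polylogarithmic regret requires over $T$ slots. We assume the square loss, bounded labels, a data sequence fixed in advance, and fixed $N>M\ge2$. Each kernel alone is assumed learnable with polylogarithmic regret, as it is with a fixed number of random features.

In the worst case over such dictionaries there are three regimes. If $J$ nodes cannot connect the dictionary, about $T$ refinements are needed, up to polylogarithmic factors. If they can connect it but cannot cover every pair of kernels, $\Theta(\log\log T)$ are necessary and sufficient. If they can cover every pair, none is needed.

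For $N=M+1$ and $J=2$ we also find the minimax regret with $K$ refinements, up to polylogarithmic factors. It is $T^{1/2^{K+1}}$ for $N\ge4$, and $T^{1/F_{K+3}}$ for $N=3$, where $F_k$ is the $k$-th Fibonacci number.

## 1. Introduction

Multi-kernel learning (MKL) approximates an unknown function using a dictionary of $N$ kernels. Random features (Rahimi & Recht, 2007) make each kernel cheap to use online, but methods such as Raker (Shen et al., 2019) still evaluate every kernel on every sample. The OMKL-GF algorithm of Ghari & Shen (2020) lowers this cost with a bipartite graph. Each of $J$ selective nodes is attached to at most $M$ kernels, and one node is used per slot. The graph is regenerated in every slot, and the stated regret for convex Lipschitz losses is $\mathcal O(T^{5/6})$.

Later work reached order $\sqrt T$ while evaluating a subset of the kernels (Ghari & Shen, 2021; Li & Liao, 2022; Li et al., 2024). For the square loss, much smaller regret is known in a related model. Saad & Blanchard (2023) obtain constant regret against fixed experts by querying two or more per slot. Their sampling rules may request any pair of experts at any time. In graph terms, this takes either order $(N/M)^2$ selective nodes or continual refinement.

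To save computation, the experiments of Ghari & Shen (2020) stop regenerating the graph once the error is small. Their analysis does not cover this, and we know of no bound on the number of refinements that fast rates require. We give matching upper and lower bounds. They concern the square loss, bounded labels, data fixed in advance, and kernels that are individually learnable with polylogarithmic regret. The lower bounds use a worst-case dictionary of shift-invariant kernels, and asymptotic statements keep $N>M\ge2$ and $J$ fixed.

**c1)** With only $\lceil (N-1)/(M-1)\rceil$ selective nodes, $\mathcal O(\log\log T)$ refinements give polylogarithmic regret. With one node fewer, nearly $T$ refinements are necessary.

**c2)** Order $\log\log T$ refinements remain necessary until the graph is large enough to cover all pairs of kernels. For $3N/M\le J$ below that size, the required number is $\frac{N^2}{JM^2}\log\log T$, up to absolute constants.

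**c3)** For $N=M+1$ and $J=2$, we determine the regret exponent for every refinement budget. With three kernels the exponents are $\frac12,\frac13,\frac15,\frac18,\frac1{13},\dots$

## 2. Preliminaries

The samples are $(\mathbf x_t,y_t)$ for $t=1,\dots,T$, with $T\ge4$, and the loss is $\ell_t(v):=(v-y_t)^2$. Kernel $\kappa_n$ comes with a feature map $\mathbf z_n$ and the class
$$\mathcal F_n:=\{\boldsymbol\theta^\top\mathbf z_n(\cdot):\|\boldsymbol\theta\|\le1\}.$$
A *base learner* for kernel $n$ is a deterministic online algorithm that sees $\mathbf x$ only through $\mathbf z_n(\mathbf x)$ and predicts in $[-1,1]$. We write $B$ for a bound on its regret against $\mathcal F_n$, valid on every sequence of length at most $T$.

For labels in $[-1,1]$, the Vovk–Azoury–Warmuth forecaster has regret at most $\|\boldsymbol\theta\|^2+\ln\det(\mathbf I+\sum_t\mathbf z_t\mathbf z_t^\top)$ (Cesa-Bianchi & Lugosi, 2006, Theorem 11.8). Clipping its output only lowers the loss. If $\mathbf z_n$ is the usual unit vector of $2D$ random Fourier features, drawn once and then fixed, this gives $B=1+2D\ln(1+T/(2D))$. For an exact Gaussian kernel on the unit ball of $\mathbb R^d$ with $d$ fixed, $\mathcal F_n$ is the unit ball of the reproducing kernel Hilbert space, and $B=\mathcal O(\ln^{d+1}T)$ is attainable (Jézéquel et al., 2019).

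### 2.1. Graph Feedback with a Refinement Budget

Let $N>M\ge2$. A *graph* attaches at most $M$ kernels to each of $J$ selective nodes. In slot $t$, the learner chooses a graph $G_t$ and one of its selective nodes. Let $\mathcal S_t$ be the set of kernels attached to that node. The learner observes $\mathbf z_n(\mathbf x_t)$ for $n\in\mathcal S_t$, predicts $\hat y_t\in\mathbb R$, and then observes $y_t$. It has no other access to $\mathbf x_t$.

A *refinement* is a slot $t\ge2$ with $G_t\ne G_{t-1}$. A learner with budget $K$ makes at most $K$ refinements in every run, at times of its choosing. Its regret is
$$R_T:=\mathbb E\sum_{t=1}^T\ell_t(\hat y_t)-\min_n\min_{f\in\mathcal F_n}\sum_{t=1}^T\ell_t(f(\mathbf x_t)).\tag{1}$$

The results depend on three quantities:

- $J_1:=\lceil(N-1)/(M-1)\rceil$ is the least $J$ for which a graph can connect all kernels.
- $J_2$ is the least $J$ for which every two kernels can share a selective node.
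- $\nu:=N^2/(JM^2)$.

In a graph covering all pairs, each kernel needs at least $J_1$ nodes, so $J_2\ge NJ_1/M>J_1$. Pairing up groups of $\lfloor M/2\rfloor$ kernels shows that $J_2\le6N^2/M^2$. The settings $(N,M,J)=(17,7,4)$ and $(17,10,3)$ tested by Ghari & Shen (2020) both satisfy $J_1\le J<J_2$.

### 2.2. Aggregation

We use a known variant of the Prod rule (Cesa-Bianchi et al., 2007; Gaillard et al., 2014). Given $r$ input predictions $e_{j,t}\in[-1,1]$, the *aggregator* outputs their weighted mean $h_t$. The weights start at 1. After $y_t$ is revealed, weight $j$ is multiplied by $1+\delta_{j,t}/32$, where $\delta_{j,t}:=2(h_t-y_t)(h_t-e_{j,t})$. For every input $j$ and every sequence with labels in $[-1,1]$,
$$\sum_t\Big[\ell_t(h_t)-\ell_t(e_{j,t})+\tfrac12(h_t-e_{j,t})^2\Big]\le32\ln r.\tag{2}$$
Appendix A.1 gives the proof. For $r=2$ the right side is below 23.

A *unit* is a set of kernels. Its learner aggregates their base learners, so it has regret at most $B+32\ln N$ against each of their classes.

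## 3. Online MKL with Rare Graph Refinement

Partition the dictionary into $g\ge3$ units, and set
$$b:=B+36\ln(2NT),\qquad\lambda:=102gb,\qquad\Lambda:=4g\lambda.$$
In particular, $b\ge B+32\ln N+23$.

### 3.1. Anchored Kernel Selection

The algorithm runs in phases. In each phase one unit is the *anchor* and is evaluated in every slot. The other units are *arms*, and one of them is evaluated alongside the anchor.

Each arm has a *tolerance*, which is the order of regret allowed against it during the phase. One favored arm has tolerance $\rho$, and the others have tolerance $\sigma\ge\rho$. The phase ends when the learner has gained $V=\rho\sigma/\lambda$ over the anchor.

> **Algorithm 1: One Anchored Phase**
>
> **Input:** units, anchor $c$, favored arm $i^\circ$, tolerances $\rho\le\sigma$.
>
> **Initialize:** Set $\sigma_{i^\circ}=\rho$, and $\sigma_i=\sigma$ for the other arms. Set $\varepsilon_i=b/\sigma_i$, $\varepsilon=\sum_i\varepsilon_i$, $\eta=b/(4\sigma)$ and $V=\rho\sigma/\lambda$. Set $w_i=\rho/(2g\sigma)$ for arms $i\ne i^\circ$, and give the rest of a total weight 1 to $i^\circ$. Start fresh unit learners, one two-input aggregator per arm, and one final two-input aggregator.
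>
> **For each slot $t$:**
> 1. Let $q_{i,t}=w_i/\sum_jw_j$. With probability $\varepsilon_i$, set $I_t=i$ and call $t$ a *training slot* of arm $i$. With the remaining probability $1-\varepsilon$, draw $I_t\sim q_t$. Let $p_{i,t}=\varepsilon_i+(1-\varepsilon)q_{i,t}$.
> 2. Choose a selective node attached to all kernels of units $c$ and $I_t$.
> 3. Let $\phi_t$ be the prediction of the anchor's learner. Let $h_{i,t}$ denote the output of arm $i$'s aggregator on $\phi_t$ and the prediction of unit $i$'s learner. Compute it only for $i=I_t$.
> 4. Predict $\hat y_t$, the output of the final aggregator on $\phi_t$ and $h_{I_t,t}$.
> 5. Observe $y_t$. Update the anchor's learner and the final aggregator. Update the learner and aggregator of arm $I_t$ only if $t$ is a training slot.
> 6. With $\gamma_{i,t}:=\ell_t(\phi_t)-\ell_t(h_{i,t})$, multiply $w_{I_t}$ by $\exp(\eta\gamma_{I_t,t}/p_{I_t,t})$.
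> 7. If the sum of $\ell_s(\phi_s)-\ell_s(\hat y_s)$ over this phase has reached $V$, declare the phase *complete* and stop.

By (2), an arm can differ much from the anchor only if it gains over the anchor. The variance of the selection problem is therefore governed by $V$, however long the phase lasts.

### 3.2. Online Graph Refinement

After a complete phase, the learner leads the former anchor by about $V$. It can spend this lead by giving that unit a much larger tolerance in later phases. Since $V$ is a product of two tolerances, the leads grow doubly exponentially as the anchor rotates. Define
$$a_k=1\quad(k\le0),\qquad a_k=a_{k-g+1}+a_{k-g+2}\quad(k\ge1).\tag{3}$$

> **Algorithm 2: OMKL with Rotating Anchors**
>
> **Input:** units $1,\dots,g$, and the number of phases $P$.
>
> **Initialize:** $u=T^{1/a_P}$ and $s_k=\Lambda u^{a_k}$.
>
> **For $k=1,\dots,P$, until the data end:**
> 1. Take unit $k$ as the anchor and unit $k+1$ as the favored arm, both modulo $g$.
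> 2. If the graph lacks a node required by Algorithm 1, refine it as described in Appendix A.3.
> 3. Run Algorithm 1 with $\rho=s_{k-g+1}$ and $\sigma=s_{k-g+2}$.

**Computational Complexity.** A slot runs at most $M$ base learners and uses $\mathcal O(N)$ further operations. With random features and the forecaster of Section 2, the total is $\mathcal O(M(dD+D^2)+N)$. A refinement writes at most $JM$ edges.

**Comparison with Online Expert Learning.** Reducing variance by centering on a jointly observed expert is due to Thune & Seldin (2018) and Saad & Blanchard (2023). The latter obtain a better dependence on $N$ than we do, with fixed experts and unrestricted subsets. Steps 1 and 6 of Algorithm 1 are Exp3 (Auer et al., 2002). Unequal tolerances, and the matching two-arm lower-bound argument, follow the Pareto frontier of Lattimore (2015). Asi et al. (2026) also treat an accumulated lead as a budget, in order to follow few distinct experts under full information.

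**Comparison with Limited Switching.** Doubly logarithmic numbers of switches or batches are familiar for stochastic bandits (Cesa-Bianchi et al., 2013; Perchet et al., 2016). Against arbitrary loss sequences, near-optimal regret needs polynomially many switches between experts (Altschuler & Talwar, 2018). Here the data are arbitrary and only changes of the graph are counted.

## 4. Regret Analysis

We assume the following.

**(a1)** The data sequence is arbitrary but fixed in advance, and $|y_t|\le1$.

**(a2)** The loss is the square loss, and $\|\mathbf z_n(\mathbf x)\|\le1$ for all $n$ and $\mathbf x$.

**(a3)** Every kernel has a base learner with regret bound $B\ge0$.

The first result concerns a single phase.

**Lemma 1.** *Assume (a1)–(a3) and $\lambda\le\rho\le\sigma\le T\rho$. Condition on the history at the start of Algorithm 1, and let sums run over the slots of the phase.*

*(i) If kernel $n$ belongs to arm $i$ and $f\in\mathcal F_n$, then $\mathbb E\sum_t[\ell_t(\hat y_t)-\ell_t(f(\mathbf x_t))]\le4\sigma_i$.*

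*(ii) If kernel $n$ belongs to the anchor and $f\in\mathcal F_n$, then in every run $\sum_t[\ell_t(\hat y_t)-\ell_t(f(\mathbf x_t))]\le b-V\,\mathbb 1\{\text{the phase is complete}\}$.*

Summing over phases gives the upper bound.

**Theorem 2.** *Under (a1)–(a3), Algorithm 2 can be run with at most $K$ refinements and*
$$R_T\le1632\,N^3\,b\,T^{\xi}\tag{4}$$
*in each of the following cases:*

*(i) $J\ge J_1$ and $\xi=2^{-(K+1)/(N-1)}$;*

*(ii) $J\ge3N/M$ and $\xi=2^{-(K+1)/(18\nu)}$.*

*Moreover, $R_T\le3264N^3b$ is attained with $K=0$ if $J\ge J_2$, and with $K=T-1$ for every $J\ge1$.*

Thus, with $D$ random features and $J=J_1$, a budget of $(N-1)\log_2\log_2T$ refinements gives regret $\mathcal O(N^3D\ln(NT))$ against the random feature classes. The proofs are in Appendix A.

## 5. Lower Bounds

Let $d=N$ and $\omega=\pi\sqrt N$, and consider the dictionary
$$\kappa_n(\mathbf x,\mathbf x')=\cos\big(\omega(x_n-x_n')\big),\qquad\mathbf z_n(\mathbf x)=[\sin\omega x_n,\ \cos\omega x_n]^\top.\tag{5}$$
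These kernels are shift-invariant, standardized and bounded. Their random feature representation is exact with $D=1$, so $B=\mathcal O(\ln T)$. All inputs used below satisfy $\|\mathbf x_t\|\le1$.

**Theorem 3.** *For dictionary (5), suppose that a learner with budget $K$ has $R_T\le R$ on every sequence satisfying (a1). Then $R\ge1$, and the following hold.*

*(i) If $J<J_1$, then*
$$R\ge\frac{4^{-N}}{128}\sqrt{\frac T{K+1}}.$$

*(ii) If $J_1\le J<J_2$ and $m:=\max\{1,\lfloor\nu/5\rfloor\}$, then*
$$R\ge e^{-8N(K+1)}\;T^{\,2^{-\lceil(K+1)/m\rceil}}.$$

When two selective nodes each omit one kernel, the exponent can be found exactly. Let $F_1=F_2=1$ and $F_{k+2}=F_{k+1}+F_k$.

**Theorem 4.** *Let $N=M+1$ and $J=2$. Set $\xi_K=1/F_{K+3}$ if $N=3$, and $\xi_K=2^{-(K+1)}$ if $N\ge4$. Under (a1)–(a3), some learner with budget $K$ has $R_T=\mathcal O(b\,T^{\xi_K})$, with an absolute constant. For dictionary (5), every learner with budget $K$ has worst-case regret at least*
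$$\max\{1,\ e^{-14N(K+1)}\,T^{\xi_K}\}.$$

For fixed $N$ and polylogarithmic $B$, these bounds match up to polylogarithmic factors, uniformly in $K$. Indeed, if $K\le2\log_2\log_2T$, then $e^{14N(K+1)}$ is polylogarithmic. Otherwise $T^{\xi_K}\le2$.

Call a budget $K(T)$ *sufficient* if it permits regret $(\ln T)^{\mathcal O(1)}$ under (a1)–(a3) for every dictionary with $B=(\ln T)^{\mathcal O(1)}$.

**Corollary 5.** *Fix $N>M\ge2$ and $J$, and let $T\to\infty$. With $m$ as in Theorem 3, so that $m\ge\max\{1,\nu/10\}$, the budgets are as follows.*

| Number of selective nodes | Necessary | Sufficient |
|---|---|---|
| $J<J_1$ | $T/(\ln T)^{\mathcal O(1)}$ | $T-1$ |
| $J_1\le J<J_2$ | $(m-o(1))\log_2\log_2T$ | $(N-1)\log_2\log_2T$ |
| $3N/M\le J<J_2$ | $(\nu/10-o(1))\log_2\log_2T$ | $18\nu\log_2\log_2T$ |
| $J\ge J_2$ | $0$ | $0$ |

The lower bounds and the corollary are proved in Appendix B.

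## 6. Conclusion

For the square loss and fixed dictionary size, two thresholds on $J$ determine how often a feedback graph must be refined to obtain polylogarithmic regret. Connectivity lowers the worst-case count from nearly $T$ to order $\log\log T$, and covering all pairs lowers it to zero.

Some questions remain open. The prefactors in our regret bounds are not tight in $N$. Between the two thresholds, exact exponents for every $K$ are proved only for $N=M+1$. For $J<J_1$, we have not determined the regret at intermediate budgets. The lower bounds use dictionary (5) and make no claim about Gaussian dictionaries.

## A. Proofs of the Upper Bounds

### A.1. Proof of (2)

We have $|\delta_{j,t}|\le8$, so the weights stay positive. The weighted mean of the $\delta_{j,t}$ is zero, so the total weight stays equal to $r$. Since $\ln(1+v)\ge v-v^2$ for $|v|\le1/4$,
$$\sum_t\delta_{j,t}\le32\ln r+\frac1{32}\sum_t\delta_{j,t}^2\le32\ln r+\frac12\sum_t(h_t-e_{j,t})^2.$$
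Now substitute $\delta_{j,t}=\ell_t(h_t)-\ell_t(e_{j,t})+(h_t-e_{j,t})^2$. ∎

### A.2. Proof of Lemma 1

By (2), the sum $\sum_t[\ell_t(\hat y_t)-\ell_t(\phi_t)]$ is at most 23. It is at most $-V$ if the phase is complete. Adding the regret $B+32\ln N$ of the anchor's learner proves (ii).

For (i), note that $\varepsilon\le gb/\rho\le1/2$. By (a1), the quantities $\phi_t$, $h_{i,t}$ and $\gamma_{i,t}$ are determined before the draw in slot $t$, for all arms $i$. So is the event that $t$ belongs to the phase. Define
$$\Gamma_i:=\mathbb E\sum_t\gamma_{i,t},\qquad\Gamma_*:=\max\{0,\max_i\Gamma_i\},\qquad\Gamma:=\mathbb E\sum_t[\ell_t(\phi_t)-\ell_t(\hat y_t)].$$
The stopping rule gives $\Gamma\le V+4$.

*Training slots.* Each slot trains arm $i$ with conditional probability $\varepsilon_i$. The guarantees of that arm's learner and aggregator hold in every run on its training subsequence. Taking expectations gives
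$$\mathbb E\sum_t[\ell_t(h_{i,t})-\ell_t(f(\mathbf x_t))]\le\frac{B+32\ln N+23}{\varepsilon_i}\le\sigma_i\tag{6}$$
for every $f$ in a class of arm $i$, and
$$-\Gamma_i+\frac12\mathbb E\sum_t(h_{i,t}-\phi_t)^2\le\frac{23}{\varepsilon_i}.$$
Since $|\gamma_{i,t}|\le4|h_{i,t}-\phi_t|$, the last inequality yields
$$\varepsilon_i\Gamma_i\ge-23,\qquad\mathbb E\sum_t\gamma_{i,t}^2\le32\Big(\Gamma_i+\frac{23}{\varepsilon_i}\Big).\tag{7}$$

*Selection of arms.* Let $\hat\gamma_{i,t}:=\gamma_{i,t}\mathbb 1\{I_t=i\}/p_{i,t}$. Then $|\eta\hat\gamma_{i,t}|\le4\eta/\varepsilon_i=\sigma_i/\sigma\le1$. Fix an arm $j$ with initial weight $w_j^0$. Bound the final total weight from below by the weight of $j$, and from above using $e^v\le1+v+v^2$ for $|v|\le1$. This gives
$$\sum_t\hat\gamma_{j,t}-\sum_{t,i}q_{i,t}\hat\gamma_{i,t}\le\frac{\ln(1/w_j^0)}\eta+\eta\sum_{t,i}q_{i,t}\hat\gamma_{i,t}^2.$$

The first term on the right is at most $\sigma_j$. For $j\ne i^\circ$, this follows from $w_j^0\ge1/(2NT)$ and $b\ge4\ln(2NT)$. For $j=i^\circ$, it follows from $1-w_j^0\le\rho/(2\sigma)\le1/2$, which gives $\ln(1/w_j^0)\le\rho/\sigma$.

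Take expectations, and use $p_{i,t}\ge q_{i,t}/2$, (7) and $\eta/\varepsilon_i\le1/4$. We obtain
$$\mathbb E\sum_{t,i}q_{i,t}\gamma_{i,t}\ge\Gamma_j-\sigma_j-\frac{16gb}\sigma\Gamma_*-368g.\tag{8}$$

By (2) for the final aggregator,
$$\Gamma+23\ge\mathbb E\sum_t\gamma_{I_t,t}=\sum_i\varepsilon_i\Gamma_i+(1-\varepsilon)\,\mathbb E\sum_{t,i}q_{i,t}\gamma_{i,t}.$$
Apply (7) to the terms with $i\ne j$, and (8) to the last term. This gives
$$\Gamma_j-\Gamma\le\sigma_j+391g+23+\Big(\varepsilon-\varepsilon_j+\frac{16gb}\sigma\Big)\Gamma_*.$$
The coefficient of $\Gamma_*$ is at most $17gb/\sigma$ if $j=i^\circ$, and at most $17gb/\rho$ otherwise. In both cases it is at most $17gb\sigma_j/(\rho\sigma)=\sigma_j/(6V)$. Also $391g+27\le\lambda\le\sigma_j$. Hence
$$\Gamma_j-\Gamma\le2\sigma_j-4+\frac{\sigma_j\Gamma_*}{6V}.\tag{9}$$

Since $\sigma_j\le\sigma\le V$ and $\Gamma\le V+4$, inequality (9) gives $\Gamma_*\le3V+\Gamma_*/6$. Thus $\Gamma_*\le6V$. Substituting this into (9),
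$$\mathbb E\sum_t[\ell_t(\hat y_t)-\ell_t(h_{j,t})]=\Gamma_j-\Gamma\le3\sigma_j.$$
Adding (6) proves (i). ∎

### A.3. Proof of Theorem 2

The next lemma allows the partition to change between phases.

**Lemma 6.** *Run phases $1,\dots,P$ of Algorithm 1, each with $g$ units and satisfying the hypotheses of Lemma 1. Let their targets be $V_k=4gs_k$, where $s_k\ge s_0\ge b$ and $V_P>4T$. Suppose that:*

1. *No kernel lies outside the anchor for $g$ consecutive phases.*
2. *Whenever a kernel lies in an arm, that arm's tolerance is at most $s_k$, where $k$ is the last earlier phase in which the kernel lay in the anchor ($k=0$ if there is none).*

*Then $R_T\le4gs_0$.*

*Proof.* The gain per slot is at most 4, so phase $P$ is never complete and the phases cover all $T$ slots. Fix $n$ and $f\in\mathcal F_n$. By Lemma 1, the phases before kernel $n$ first lies in the anchor contribute at most $4(g-1)s_0$ to the regret against $f$.

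Group each phase $k$ in which $n$ lies in the anchor with the arm phases that immediately follow it. There are at most $g-1$ of these, and they occur only if phase $k$ is complete. Let $A_k$ be the event that phase $k$ starts, and $C_k\subseteq A_k$ the event that it is complete. By Lemma 1, the group contributes at most
$$b\,\mathbb P(A_k)-4gs_k\,\mathbb P(C_k)+4(g-1)s_k\,\mathbb P(C_k)\le b\,\mathbb P(A_k\setminus C_k).$$
The events $A_k\setminus C_k$ are disjoint. The total is therefore at most $4(g-1)s_0+b\le4gs_0$. ∎

By induction, the sequence (3) is nondecreasing. Hence $a_k\ge2a_{k-g+1}$ for $k\ge1$, and so $a_k\ge2^{k/(g-1)}$.

In Algorithm 2 we have $\lambda\le\rho\le\sigma\le\Lambda T\le T\rho$. Moreover,
$$V_k=\Lambda^2u^{a_k}/\lambda=4gs_k,\qquad V_P=4g\Lambda T>4T.$$
In phase $k$, the favored arm was last the anchor in phase $k-g+1$. Every other arm was last the anchor in a phase numbered at least $k-g+2$. Here a nonpositive index means that the unit has not yet been the anchor, and the corresponding $s$ equals $s_0$. Lemma 6 therefore gives
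$$R_T\le4g\Lambda u=1632\,g^3b\,T^{1/a_P},\qquad a_P\ge2^{P/(g-1)}.\tag{10}$$
It remains to construct the graphs.

*Case (i).* Use single kernels as units, so $g=N$. Split the arms into $J_1$ groups of size at most $M-1$. Attach each group, together with the anchor, to one selective node. One graph serves one phase, so $P=K+1$.

*Case (ii).* Use $g=\lceil N/\lfloor M/2\rfloor\rceil$ units of size at most $\lfloor M/2\rfloor$. Then $3\le g\le N$ and $g-1\le3N/M\le J$. A phase needs $g-1$ selective nodes, one for each arm together with the anchor. One graph therefore serves $L=\lfloor J/(g-1)\rfloor\ge J/(2(g-1))$ consecutive phases. With $P=(K+1)L$,
$$\frac P{g-1}\ge\frac{(K+1)J}{2(g-1)^2}\ge\frac{K+1}{18\nu}.$$

*Last claim.* Use single kernels, and choose $P$ so that $a_P\ge\log_2T$. If $J\ge J_2$, a graph covering all pairs serves every phase. If $K=T-1$, draw $I_t$ first and then form the one node needed in slot $t$. ∎

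### A.4. Upper Bound in Theorem 4

For $N=3$, we have $J_1=2$ and $g=3$. Then (3) gives $a_k=F_{k+2}$ for $k\ge1$, and (10) with $P=K+1$ is the claim.

For $N\ge4$, take the arms to be $\{1\},\{2\}$ in odd phases and $\{3\},\{4\}$ in even phases. The other $N-2$ kernels form the anchor, so $g=3$. Each phase needs two nodes of size $N-1=M$.

Set $P=K+1$, $u=T^{2^{-P}}$ and $s_k=\Lambda u^{2^k}$. In phase $k$ use $\rho=\sigma=s_{k-1}$. Then $V_k=4gs_k$ and $V_P>4T$. For $k\ge2$, both arms lay in the anchor in phase $k-1$. Lemma 6 gives $R_T\le12\Lambda u=\mathcal O(b\,T^{2^{-(K+1)}})$. ∎

## B. Proofs of the Lower Bounds

Fix dictionary (5) and a learner with budget $K$ whose regret is at most $R$ on every sequence.

To see that $R\ge1$, take $\mathbf x_1=\mathbf 0$ and let $y_1$ be a uniform sign. In later slots set $y_t=0$ and $\cos\omega x_{t,n}=0$ for all $n$. The comparator $\boldsymbol\theta=[0,y_1]^\top$ has zero loss, while the learner's expected loss is at least 1.

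### B.1. Random Sequences

A *profile* is a deterministic array of numbers $\mu_{n,t}\in[0,1]$. Draw independent uniform signs $y_t$ and independent uniform variables $U_t\in[0,1]$. Kernel $n$ is *awake* in slot $t$ if $U_t<\mu_{n,t}$. Choose $x_{t,n}\in\{0,\frac1{2\sqrt N},\frac1{\sqrt N}\}$ so that $\cos\omega x_{t,n}$ equals $y_t$ if the kernel is awake, and $0$ otherwise.

The function $\cos\omega x_n$ belongs to $\mathcal F_n$ and has expected loss $1-\mu_{n,t}$. If every kernel in $\mathcal S_t$ sleeps, then $y_t$ is independent of the learner's observations and the conditional expected loss is at least 1. The learner's expected loss is therefore at least $1-\mathbb E\max_{n\in\mathcal S_t}\mu_{n,t}$, where an empty maximum is zero.

With $\mu_t^*:=\max_n\mu_{n,t}$, define the learner's *excess* and the *deficit* of kernel $n$ by
$$\chi_t:=\mu_t^*-\max_{n\in\mathcal S_t}\mu_{n,t}\ge0,\qquad d_n(t):=\sum_{s\le t}(\mu_s^*-\mu_{n,s}).$$
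Set the profile to zero after slot $t$, and average the regret guarantee over the random sequence. This shows that, for every profile,
$$\mathbb E\sum_{s\le t}\chi_s\le R+d_n(t)\qquad\text{for all }n\text{ and }t\le T.\tag{11}$$

A *window* is an interval of slots. A *split* is a partition $(\mathcal A,\mathcal B,\mathcal C)$ of the kernels with $\mathcal A$ and $\mathcal B$ nonempty. It *separates* a graph if no selective node is attached to kernels of both $\mathcal A$ and $\mathcal B$.

**Lemma 7.** *Let two profiles, with laws $\mathbb P_0$ and $\mathbb P_1$, agree before a window. Within the window, let both equal $1/2$ on $\mathcal A$ and $0$ on $\mathcal C$, and let them equal $\mu_0$ and $\mu_1\in(0,1)$, respectively, on $\mathcal B$. Let $\mathcal E$ be an event determined by the learner's randomness and observations up to the end of the window. Suppose that on $\mathcal E$ no set $\mathcal S_t$ in the window meets both $\mathcal A$ and $\mathcal B$, and at most $\zeta$ of them meet $\mathcal B$. Then*
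$$\mathbb P_1(\mathcal E)\ge\mathbb P_0(\mathcal E)^2e^{-\psi\zeta},\qquad\psi:=\frac{(\mu_0-\mu_1)^2}{\mu_1(1-\mu_1)}.$$

*Proof.* Consider the slots of the window in which $\mathcal S_t$ meets $\mathcal B$ but not $\mathcal A$. Assign to each the factor $\mu_0/\mu_1$ if $\mathcal B$ is awake, and $(1-\mu_0)/(1-\mu_1)$ otherwise. Let $\Pi$ be the product of these factors and $Z$ their number.

Labels are independent of which kernels are awake, and $\mathcal C$ always sleeps. On $\mathcal E$, the product $\Pi$ is thus the likelihood ratio of the observations, and $\mathbb P_0(\mathcal E)=\mathbb E_1[\Pi\mathbb 1_{\mathcal E}]$. Under $\mathbb P_1$, each factor has conditional second moment $1+\psi$, so $\mathbb E_1[\Pi^2(1+\psi)^{-Z}]=1$. By Cauchy–Schwarz, $\mathbb P_0(\mathcal E)^2\le\mathbb P_1(\mathcal E)(1+\psi)^\zeta$. ∎

### B.2. Proof of Theorem 3(i)

Let $\tau=\lfloor T/(2(K+1))\rfloor$. If $\tau=0$, the claim follows from $R\ge1$. Otherwise take the constant profile $1/2$, under which all deficits vanish. Among $2(K+1)$ disjoint windows of length $\tau$, some window contains no refinement with probability at least $1/2$.

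Since $J<J_1$, every graph is separated by a split with $\mathcal C=\emptyset$. If the graph stays fixed during the window, one of the two sides is evaluated in at most $\tau/2$ slots. Call that side $\mathcal B$. There are fewer than $2^N$ such splits. Hence, for one of them, an event $\mathcal E$ as in Lemma 7 with $\zeta=\tau/2$ has $\mathbb P_0(\mathcal E)\ge2^{-N-1}$.

Raise the profile on $\mathcal B$ to $1/2+\Delta$ within this window, where $\Delta=1/(4\sqrt\tau)$. Then $\psi\le1/(3\tau)$, so $\mathbb P_1(\mathcal E)\ge4^{-N}/8$. The kernels in $\mathcal B$ still have no deficit at the end of the window. On $\mathcal E$, the total excess is at least $\Delta\tau/2$. By (11), $R\ge4^{-N}\sqrt\tau/64$. Finally, $\tau\ge T/(4(K+1))$. ∎

### B.3. Forcing Refinements

Set $p:=3^{-N(K+1)}/4$ and $Q:=600/p^3$. Since $N(K+1)\ge3$, we have $Q\le e^{7N(K+1)}$.

Suppose that a profile has been defined up to some slot. For $1\le\alpha\le\beta$, call a split *$(\alpha,\beta)$-admissible* if, at that slot, some kernel in $\mathcal A$ has $R+d_n\le\alpha$ and some kernel in $\mathcal B$ has $R+d_n\le\beta$.

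A *test* of this split extends the profile by a window of $\tau=\lfloor Q\alpha\beta\rfloor$ slots. In the window the profile is $1/2$ on $\mathcal A$, $1/2-\Delta$ on $\mathcal B$, and $0$ on $\mathcal C$, where $\Delta=p/(50\alpha)$. The deficits increase by
$$0\ \text{ on }\mathcal A,\qquad\text{at most }Q\beta/2\ \text{ on }\mathcal B,\qquad\text{at most }Q\alpha\beta/2\ \text{ on }\mathcal C.\tag{12}$$

**Lemma 8.** *If a test of an admissible split ends by slot $T$, then with probability at least $1-p$ some $\mathcal S_t$ in its window meets both $\mathcal A$ and $\mathcal B$.*

*Proof.* Let $\mathbb P_0$ be the law under the test, and suppose that the complementary event has probability greater than $p$. Let $Z$ count the slots of the window in which $\mathcal S_t$ misses $\mathcal A$. Each has excess at least $\Delta$, so (11) gives $\Delta\,\mathbb E_0Z\le\alpha$. By Markov's inequality, $\mathbb P_0(Z>\zeta)\le p/2$ for $\zeta=100\alpha^2/p^2$.

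Let $\mathcal E$ be the event that no $\mathcal S_t$ in the window meets both sides and $Z\le\zeta$. Then $\mathbb P_0(\mathcal E)\ge p/2$, and on $\mathcal E$ at most $\zeta$ slots meet $\mathcal B$.

Change the profile on $\mathcal B$ to $1/2+\Delta$ within the window. Since $\Delta\le1/50$, we have $\psi\le17\Delta^2$, so $\psi\zeta\le0.68<\ln2$. Lemma 7 gives $\mathbb P_1(\mathcal E)\ge p^2/8$.

Under the new profile, $\mathcal B$ incurs no deficit in the window, and each slot missing $\mathcal B$ has excess at least $\Delta$. By (11), $(p^2/8)\Delta(\tau-\zeta)\le\beta$. Hence
$$\tau\le\frac{100\alpha^2}{p^2}+\frac{400\alpha\beta}{p^3}\le\frac{500\alpha\beta}{p^3}.$$
This contradicts $\tau=\lfloor600\alpha\beta/p^3\rfloor$. ∎

**Lemma 9.** *Consider a rule that, for each of $K+1$ successive tests, specifies numbers $(\alpha,\beta)$ and a family of admissible splits. The family may depend on the splits tested earlier. Suppose that every graph is separated by a member of each family. Then some sequence of tests allowed by the rule has total length greater than $T$.*

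*Proof.* Suppose that all allowed sequences fit within $T$ slots. We choose the tests one at a time. Let $\mathcal D_k$ be the event that the graph changes between two slots of each of the first $k$ windows, so $\mathbb P(\mathcal D_0)=1$.

The graph in the first slot of window $k$ is chosen before any observation from that window. Its joint law with $\mathcal D_{k-1}$ therefore does not depend on the $k$-th test. There are at most $3^N$ splits. So some member of the family separates this graph on a subevent of $\mathcal D_{k-1}$ with probability at least $3^{-N}\mathbb P(\mathcal D_{k-1})$. Test that split.

On this subevent, evaluating both sides together requires a change of graph within the window. Lemma 8 thus gives
$$\mathbb P(\mathcal D_k)\ge3^{-N}\mathbb P(\mathcal D_{k-1})-p.$$
It follows that $\mathbb P(\mathcal D_{K+1})\ge3^{-N(K+1)}-2p>0$, which contradicts the budget $K$. ∎

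The resulting profile depends on the learner but not on its random choices. The data are therefore fixed in advance, as (a1) requires.

### B.4. Proof of Theorem 3(ii)

Arrange the $K+1$ tests into $H=\lceil(K+1)/m\rceil$ levels of at most $m$ tests each. Suppose that $R+d_n\le X$ for all $n$ at the start of a level. Use $\alpha=\beta=X$ throughout that level. We describe a suitable split for every graph.

*Case $\nu<5$.* Here $m=1$. Since $J<J_2$, some two kernels share no selective node. Take these as the singletons $\mathcal A$ and $\mathcal B$, and put the other kernels in $\mathcal C$.

*Case $\nu\ge5$.* Call a kernel *fresh* if it lay in $\mathcal A$ in all earlier tests of the level. By (12), a fresh kernel still has $R+d_n\le X$. We maintain that at least $3N/5$ kernels are fresh.

At most $JM(M-1)$ ordered pairs of distinct kernels share a node. Hence some fresh kernel $n$ shares a node with at most $2JM(M-1)/N$ others. Let $\mathcal B=\{n\}$, let $\mathcal C$ consist of those others, and let $\mathcal A$ be the rest. Since $J\ge J_1$ implies $JM\ge N$,
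$$|\mathcal B\cup\mathcal C|\le\frac{2JM(M-1)}N+1\le\frac{2JM^2}N=\frac{2N}\nu.$$
Over $m\le\nu/5$ tests, at most $2N/5$ kernels cease to be fresh. This maintains the invariant and shows that $\mathcal A$ contains a fresh kernel. The split is therefore admissible.

In both cases, (12) shows that the level ends with $R+d_n\le X+mQX^2/2\le mQX^2$ for all $n$. Its length is also at most $mQX^2$. Set $X_0=R$ and $X_l=mQX_{l-1}^2$, so that $mQX_l=(mQR)^{2^l}$. The total length is at most
$$\sum_{l=1}^HX_l\le2X_H\le(mQR)^{2^H}.$$
By Lemma 9, this exceeds $T$. Since $m\le N$, we have $mQ\le e^{8N(K+1)}$, and the claim follows. ∎

### B.5. Lower Bound in Theorem 4

Here $J=J_1=2<J_2$ and $\nu<5$, so $m=1$. The case $N\ge4$ follows from Theorem 3(ii).

Let $N=3$. Set $X_0=Y_0=R$, and define
$$X_k=QX_{k-1}Y_{k-1},\qquad Y_k=QX_{k-1}.$$
Then $1\le Y_k\le X_k$. We maintain that, after $k$ tests, all three values $R+d_n$ are at most $X_k$ and at least two are at most $Y_k$.

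Every graph leaves some pair of kernels uncovered. Before test $k$, at least one kernel of that pair has $R+d_n\le Y_{k-1}$. Take this kernel as $\mathcal A$, the other as $\mathcal B$, and the third as $\mathcal C$. The split is $(Y_{k-1},X_{k-1})$-admissible.

By (12), after the test both kernels of the pair have $R+d_n\le QX_{k-1}=Y_k$. The third has $R+d_n\le X_{k-1}+QX_{k-1}Y_{k-1}/2\le X_k$. The invariant is preserved, and the test has length at most $X_k$.

The recursion can be written as
$$Q^2X_k=(Q^2X_{k-1})(QY_{k-1}),\qquad QY_k=Q^2X_{k-1}.$$
By induction, $Q^2X_k\le(Q^2R)^{F_{k+2}}$ and $QY_k\le(Q^2R)^{F_{k+1}}$. The $K+1$ tests thus have total length at most $2X_{K+1}\le(Q^2R)^{F_{K+3}}$. Lemma 9 gives
$$R>Q^{-2}\,T^{1/F_{K+3}}\ge e^{-14N(K+1)}\,T^{1/F_{K+3}}.\qquad∎$$

### B.6. Proof of Corollary 5

The sufficient budgets follow from Theorem 2, because $T^\xi\le2$ whenever $1/\xi\ge\log_2T$.

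For necessity, use dictionary (5) and suppose that $R=(\ln T)^{\mathcal O(1)}$. If $J<J_1$, Theorem 3(i) gives $K+1\ge T/(\ln T)^{\mathcal O(1)}$.

If $J_1\le J<J_2$, we may assume $K\le m\log_2\log_2T$. With $H=\lceil(K+1)/m\rceil$, Theorem 3(ii) gives
$$2^{-H}\ln T\le\ln R+8N(K+1)=\mathcal O(\ln\ln T).$$
Hence $H\ge(1-o(1))\log_2\log_2T$, and $K+1>m(H-1)$ gives the second row of the table. The third row follows because $J\ge3N/M$ implies $J\ge J_1$, and $m\ge\nu/10$. ∎
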